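\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}{\operatorname{cl}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}
\title{Paired pick-freeze and the optimal cost of screening in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function of $p$ inputs depends on at most $s\le\sqrt p$ of them, through
arbitrary interactions. We prove that the number of evaluations needed to find
these inputs is of exact order $s\log p/\log\min(Q,s\log p)$, where $1/Q$ bounds
the probability that redrawing a relevant input leaves the output unchanged.
For analytic functions $Q=\infty$, so $\mathcal O(s)$ evaluations suffice when
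$p$ is polynomial in $s$. The rate is attained by a randomized pick-freeze
design that needs no smoothness and tolerates bounded errors. We also determine,
up to lower order factors, the cost of working with $r$ batches of evaluations.
For polynomial $p$, a linear cost requires $\log^*s-\mathcal O(1)$ batches, and
this many suffice.
\end{abstract}

\section{Introduction}

\subsection{Context: screening and Sobol indices}

Before estimating the Sobol indices \cite{sobol} of a computer model with many
inputs, one tries to discard the inputs that have no effect. This step, called
screening \cite{morris}, amounts to finding the support of the vector of total
Sobol indices. Its cost is the number of evaluations of the model.

De Castro and Janon \cite{dCJ} introduced randomized pick-freeze with the aim of
finding $s$ relevant inputs among $p$ from $\mathcal O(s\log p)$ evaluations.
They freeze random subsets of inputs and apply a thresholded Lasso to the
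resulting estimates. Their analysis concerns additive models, and $s\log p$
counts pick-freeze estimators, each of which costs a whole Monte Carlo sample.
Two questions remain. What does screening cost when the inputs interact
arbitrarily? And is $s\log p$ the right order?

\subsection{Sparse, non-additive contexts}

Methods that allow arbitrary interactions perturb groups of inputs and look for
a change in the output. They include group screening and sequential bifurcation
\cite{watson,BK}, and their counterparts in approximation theory \cite{DPW} and
in the learning and testing of juntas \cite{BC,ABGS}. When every relevant input
produces a visible change, screening reduces to group testing \cite{AJS}. This
costs $\mathcal O(s\log p)$ evaluations in one batch and
$\mathcal O(s\log(2p/s))$ sequentially. To our knowledge, these were the best
available bounds in our setting. They cannot be improved by group testing,
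because a test yields one bit.

Other methods reduce the problem to a sparse linear system by taking
differences \cite{SV,TV}. They need known bounds on derivatives or on the order
of the interactions. We assume neither.

We beat the group testing bound by comparing all the outputs with each other.
If two design points agree on the relevant inputs, their outputs coincide,
whatever the interactions. An unpredictable coincidence among $n$ outputs
carries about $\log n$ bits, and we design the experiment so that such
coincidences are frequent.

Several ingredients have precedents. Equal measurements are used to decode
\emph{linear} systems in verification codes \cite{LM} and Sudocodes \cite{SBB}.
Schedules with tower growth appear in adaptive sparse recovery \cite{IPW}, and
an iterated logarithm trade-off is known for sparse set disjointness \cite{ST}.
Our lower bound for batches starts from the disguised items argument of group
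testing \cite{MT,CGHL}. A separation between adaptive and non-adaptive queries
for Boolean junta testing is proved in \cite{STW}.

\subsection{Organization of the paper}

Section~\ref{s:method} describes the method and bounds its cost
(Theorem~\ref{t:upper}). Section~\ref{s:lower} shows that this cost is optimal
among all sequential procedures (Theorem~\ref{t:opt}), and that the number of
batches cannot be reduced (Theorem~\ref{t:stages}).
Appendix~\ref{a:upper} proves the upper bounds. Appendix~\ref{a:lower} proves
the two lemmas behind the lower bounds. The second of them,
Lemma~\ref{l:hide}, is the main technical step.

\section{A pick-freeze method based on coincidences}\label{s:method}

\subsection{Notation and model}

Let $p\ge8$, $1\le s\le p$ and $[p]=\{1,\dots,p\}$. Let $X$ be uniform on
$[0,1]^p$. Independent inputs with other known laws reduce to this case through
their quantile functions. Denote by $X^{(i)}$ the vector obtained from $X$ by
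redrawing coordinate $i$ and freezing the others.

For $Q\in[2,\infty]$ and $\eps\ge0$, let $\mathcal F_\eps(p,s,Q)$ be the class
of measurable $f:[0,1]^p\to\R$ that depend only on the coordinates in some set
$J$ with $|J|\le s$, and satisfy
\begin{equation}\label{e:model}
\P\big(|f(X)-f(X^{(i)})|\le16\eps\big)\le 1/Q\qquad\text{for all }i\in J.
\end{equation}
The inputs in $J$ are called \emph{relevant}. If $f\in L^2$, they are those
with a nonzero total Sobol index. Here are two examples.
\begin{itemize}
\item Every analytic function of at most $s$ of the inputs belongs to
$\mathcal F_0(p,s,\infty)$, since a nonzero analytic function vanishes only on a
null set.
\item If $f$ is $C^1$ and $|\partial_if|\ge a\ge64\eps>0$ for $i\in J$, then
\eqref{e:model} holds with $Q=a/(32\eps)$. Thus $Q$ acts as a signal-to-noise
ratio.
\end{itemize}

An evaluation at $x$ returns $f(x)$ up to an arbitrary error of size at most
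$\eps$. This covers round-off and a weak dependence on the other inputs.
An \emph{$r$-stage procedure} knows $p,s,Q,\eps$ and submits at most $r$ batches
of points. Each batch is a measurable function of a random seed and of the
earlier answers. The procedure then returns a subset of $[p]$.

Let $n_r=n_r(p,s,Q)$ be the least $n$ such that some $r$-stage procedure, never
using more than $n$ exact evaluations, returns $J$ with probability at least
$2/3$ for every $f\in\mathcal F_0(p,s,Q)$. Put $n_\infty=\min_rn_r$ and
\[
H=\min(Q,\,s\log p),\qquad \gamma=\frac{\log p}{\log H}.
\]
Since $2\le H\le p^2$, we have $\gamma\ge1/2$. The iterated logarithms are
$L_0(s)=s$ and $L_r(s)=\max(2,\log L_{r-1}(s))$, and $\log^*s$ is the first
$r\ge1$ with $L_r(s)=2$. The letters $c,C$ denote positive universal constants.

\subsection{Paired pick-freeze}

Each input is frozen at a base value in most design points, and each of its
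other values is used in a random pair of points. Suppose that a relevant input
is the only relevant one to move in both points of a pair. Then the two outputs
are equal, and their common value is rare. The pairs of an irrelevant input are
independent of the outputs, so they seldom fall on such a coincidence.

\medskip\hrule
\subsubsection*{Summary of one stage of ``Paired Pick-Freeze'' (PPF)}
Let $K$ be the set of inputs selected at earlier stages. Choose positive
integers $M$, $b$, $R$, and set $\alpha=32(2/M+Q^{-1/2})$. Run $R$ independent
blocks, each as follows.
\begin{enumerate}
\item Draw independent copies $X^0,X^1,\dots,X^b$ of $X$.
\item For $j\notin K$ and $k\in[b]$, draw independent uniform pairs
$(u_{jk},v_{jk})\in[M]^2$.
\item Build $M$ points. Coordinate $j$ of point $w$ is $X_j^k$ for the first $k$
with $w\in\{u_{jk},v_{jk}\}$. It is $X_j^0$ if there is no such $k$, or if
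$j\in K$.
\item Evaluate the model at these points, obtaining
$\tilde Y_1,\dots,\tilde Y_M$.
\item Call $(u,v)$ \emph{matched} if $|\tilde Y_u-\tilde Y_v|\le2\eps$ and
$\#\{w:|\tilde Y_w-\tilde Y_u|\le6\eps\}\le\alpha M$.
\item Input $j\notin K$ \emph{wins} the block if at least half of its pairs are
matched.
\end{enumerate}
Select the inputs that win at least half of the blocks.
\medskip\hrule\medskip

A stage uses $MR$ evaluations. Decoding requires only sorting and counting.

\begin{prop}[One stage]\label{p:stage}
Let $f\in\mathcal F_\eps(p,s,Q)$ and suppose that $M\ge128\,b\,|J\setminus K|$.
Then each $i\in J\setminus K$ is missed with probability at most $2^{-R/2}$, and
each $j\notin J\cup K$ is selected with probability at most $(64\alpha)^{bR/4}$.
\end{prop}
\begin{proof} See Appendix~\ref{a:stage}. \end{proof}

\begin{thm}[Exact support recovery]\label{t:upper}
For all $p,s,Q,\eps$ and $r\ge1$, there is an $r$-stage procedure using at most
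\[
C\,s\left(\frac{\log p}{\log\min(Q,\,s\log p)}+L_r(s)\right)
\]
evaluations that returns $J$ with probability at least $2/3$, for every
$f\in\mathcal F_\eps(p,s,Q)$ and all errors of size at most $\eps$.
\end{thm}
\begin{proof} See Appendix~\ref{a:multi}. \end{proof}

\begin{rem}
Running $\mathcal O(\log(1/\delta))$ copies in parallel and returning the most
frequent answer raises the success probability to $1-\delta$.
\end{rem}

\begin{rem}
Once $J$ is known, the usual pick-freeze estimators of all first order and total
indices, with Monte Carlo size $N$, cost $(s+2)N$ evaluations \cite{saltelli}.
The whole analysis thus costs $\mathcal O(s\gamma+sN)$, without additivity.
The scheme of \cite{dCJ} costs at least of order $Ns\log p$.
\end{rem}

\section{Optimality and the price of batches}\label{s:lower}

For $T\subset[p]$, write $x\sim_Ty$ when $x_j=y_j$ for all $j\in T$.
A \emph{pattern procedure} receives no values of $f$. It is only told the
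partition of its queried points by $\sim_J$, which we call their
\emph{pattern}. Lemma~\ref{l:red} in Appendix~\ref{a:red} turns any procedure
that works for all polynomials into a pattern procedure. Hence it suffices to
prove lower bounds for pattern procedures.

\subsection{Sequential procedures}

\begin{thm}[Optimal number of evaluations]\label{t:opt}
If $s\le\max(\sqrt p,Q)$, then
\[
\frac18\,\frac{s\log p}{\log\min(Q,\,s\log p)}\ \le\ n_\infty\ \le\
C\,\frac{s\log p}{\log\min(Q,\,s\log p)}.
\]
When $Q\ge s\log p$, the lower bound holds even if $f$ is known to be a
polynomial. Moreover, if $Q=\infty$, $p\to\infty$ and $s=o(\log\log p)$, then
\[
n_1\sim n_\infty\sim\frac{s\log p}{\log\log p}.
\]
\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{t:upper} with $r=\log^*s$. For the lower bound,
take a successful procedure with $n$ evaluations, and the pattern procedure
given by Lemma~\ref{l:red}.

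$\bullet$ Fix $J$ of size $s$ and a seed. On the queried points, some
$J_0\subset J$ with $|J_0|\le n$ induces the same partition as $J$: add inputs
one at a time as long as one of them refines the partition. For
$i\in J\setminus J_0$, the runs on $J$ and on $J\setminus\{i\}$ are identical,
so one of them fails. Summing over $i$ and averaging over the seed gives
$s-n\le2s/3$. Thus
\begin{equation}\label{e:lin} n\ge s/3. \end{equation}
If $\sqrt p<s\le Q$, then $H\ge s$ and $\gamma\le2$, so \eqref{e:lin} suffices.

$\bullet$ Suppose now that $s\le\sqrt p$. The $k$th query has at most $k$
possible answers. For a fixed seed there are therefore at most $n!$ possible
outputs, and
\begin{equation}\label{e:count}
n^n\ge\frac23\binom ps\ge p^{s/4}.
\end{equation}
This gives $n\ge s\log p/(4\log(s\log p))$.

$\bullet$ If $Q<\infty$, put $m=\lceil Q\rceil\le Q^2$. The functions
$x\mapsto\sum_{i\in J}\lfloor mx_i\rfloor\bmod m$ belong to
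$\mathcal F_0(p,s,Q)$ and take $m$ values. Counting the outputs of the original
procedure gives $m^n\ge p^{s/4}$, hence $n\ge s\log p/(8\log Q)$.

$\bullet$ For the last assertion, the first inequality of \eqref{e:count} gives
$n\log n\ge(1-o(1))s\log p$, which is the required lower bound. The matching
design is in Appendix~\ref{a:const}.
\end{proof}

\subsection{Procedures with few stages}

The term $L_r(s)$ in Theorem~\ref{t:upper} is needed for every design, up to a
factor of lower order.

\begin{thm}[Cost of $r$ stages]\label{t:stages}
If $s\le\sqrt p$, then for all $r\ge1$ and all $Q$,
\[
n_r\ \ge\ c\,s\,\frac{L_r(s)}{L_{r+1}(s)^2},
\]
even if $f$ is known to be a polynomial. The constant $c$ does not depend on $r$.
\end{thm}

The proof uses two notions. A \emph{$\theta$-random} subset contains each
element independently with probability $\theta$. For a finite set $V$ of points,
the inputs \emph{hidden} by $T$ are
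\[
\cl_V(T)=\{j:\ x_j=y_j\text{ whenever }x,y\in V\text{ and }x\sim_Ty\}.
\]
Adding hidden inputs to $T$ does not change the pattern on $V$.
Lemma~\ref{l:hide} in Appendix~\ref{a:hide} shows that a random $T$ hides many
inputs, whatever $V$ is.

\begin{proof}
Take a successful $r$-stage pattern procedure with $n$ queries. By
\eqref{e:lin}, we may assume $n\ge s$ at the price of a factor $3$.

$\bullet$ \emph{A random support.} For $1\le k\le r+1$, put
$\theta_k=2^{-k}s/(500p)$. Let $T^k$ be a union of five $\theta_k$-random
subsets of $[p]$, all these subsets being independent. Let $J=\bigcup_kT^k$.
Then $\E|J|\le s/100$, so $\P(|J|>s)\le1/100$. We can therefore fix the seed so
that the procedure returns $J$ with probability greater than $1/2$.

$\bullet$ \emph{What the procedure knows.} Let $V_k$ be the set of points
queried in the first $k$ stages. Define $P^0=[p]$ and
\[
P^k=\big(P^{k-1}\cap\cl_{V_k}(T^k\cap P^{k-1})\big)\setminus T^k.
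\]
Let $\mathcal G_k$ be generated by $P^0,\dots,P^k$, by $T^1,\dots,T^k$, and by
the sets $T^l\setminus P^k$ for $l>k$. We claim that:
\begin{itemize}
\item[(a)] $V_k$ and its pattern are $\mathcal G_k$-measurable;
\item[(b)] given $\mathcal G_k$, the sets $T^l\cap P^k$, $l>k$, are independent
random subsets of $P^k$ with their original densities.
\end{itemize}
Suppose this holds for $k-1$. Then $V_k$ is $\mathcal G_{k-1}$-measurable, so
$P^k$ is determined by $\mathcal G_{k-1}$ and $T^k$. This gives (b). The set
$J\setminus P^k$ is $\mathcal G_k$-measurable and contains $T^k\cap P^{k-1}$,
which hides $P^k$. So it induces the same pattern as $J$ on $V_k$, which gives
(a).

Put $\sigma_k=\theta_k|P^{k-1}|$. The output is $\mathcal G_r$-measurable, while
$J\cap P^r=T^{r+1}\cap P^r$ has density between $\theta_{r+1}$ and $1/2$. Hence
\begin{equation}\label{e:guess}
\P(\text{success}\mid\mathcal G_r)\le e^{-\sigma_{r+1}}.
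\end{equation}

$\bullet$ \emph{The sets $P^k$ stay large.} With $C_1$ a large universal
constant, set
\[
\eta_k=\frac{2^{-k}}{660},\qquad D_1=\frac{C_1n}s,\qquad
q_k=e^{-18D_k\log^2D_k},\qquad D_{k+1}=q_k^{-2}.
\]
Then $\eta_k\ge1/D_k$ for all $k$. Suppose that $D_{r+1}^2\le s$, and consider
the condition
\begin{equation}\label{e:inv} n\le\eta_k\sigma_kD_k. \end{equation}
It holds for $k=1$, because $\sigma_1=s/1000$. If it holds for some $k\le r$,
then
\[
\sigma_k\ge s/D_k\ge D_{k+1}^{3/2}=q_k^{-3}.
\]
Also $\theta_k\le1/s$, so $\theta_kD_k\le1$ and $|P^{k-1}|\ge sq_k^{-3}$.
Apply Lemma~\ref{l:hide} conditionally on $\mathcal G_{k-1}$. Outside an event
of probability $66\eta_k$, and provided that $|J|\le s$, we get
\[
|P^k|\ge q_k|P^{k-1}|/32-s\ge q_k|P^{k-1}|/64.
\]
Then
$\eta_{k+1}\sigma_{k+1}D_{k+1}\ge\eta_k\sigma_k/(256q_k)\ge\eta_k\sigma_kD_k$,
so \eqref{e:inv} passes to $k+1$.

Thus, with probability at least $1-1/100-1/10$, we have
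$\sigma_{r+1}\ge s/D_{r+1}\ge D_{r+1}\ge C_1$. By \eqref{e:guess}, the success
probability is at most $0.11+e^{-C_1}<1/2$. This contradiction shows that
$s<D_{r+1}^2$.

$\bullet$ \emph{Conclusion.} Let $\psi(D)=100D\log^2D$. We have
$\psi(D_{k+1})\le D_{k+1}^2\le e^{\psi(D_k)}$ for all $k$, and
$s<e^{\psi(D_r)}$. Taking logarithms $r$ times gives $L_r(s)\le\psi(D_1)$.
Either $D_1\ge L_r(s)$, or $\log D_1\le L_{r+1}(s)$. In both cases
$D_1\ge L_r(s)/(100L_{r+1}(s)^2)$.
\end{proof}

The three theorems give the following picture.

\begin{cor}[Polynomial dimension]
Fix $\kappa\ge2$ and let $s\to\infty$ with $s^2\le p\le s^\kappa$. For analytic
models evaluated exactly, the optimal cost of screening is of order $s$. With a
fixed number $r$ of stages it is $s\,L_r(s)^{1-o(1)}$. A cost $\mathcal O(s)$ is
attainable with $r$ stages if and only if $r\ge\log^*s-\mathcal O(1)$.
\end{cor}

\begin{rem}
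In this regime, the order $s\log p$ sought in \cite{dCJ} is optimal for a single
stage, up to a factor $(\log\log p)^2$. A second stage already reduces it to
$s\log\log p$.
\end{rem}

\section{Conclusions}

Screening a model with arbitrary interactions costs less than group testing, by
a factor of order $\log\min(Q,s\log p)$, and no procedure gains more when
$s\le\sqrt p$. The gain is asymptotic: our constants are large and have not been
optimized. For a fixed number of stages, a factor $L_{r+1}(s)^2$ remains between
Theorems~\ref{t:upper} and~\ref{t:stages}. The lower bounds use interactions and
do not apply to models known to be additive.

\appendix

\section{Proof of the upper bounds}\label{a:upper}

\subsection{Proof of Proposition~\ref{p:stage}}\label{a:stage}

Let $Y_1,\dots,Y_M$ be the exact values of $f$ in a block. We bound each error
by events that involve only these values and the design. Such events are
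independent across blocks, however the evaluation errors are chosen.

\subsubsection*{Step 1: Irrelevant inputs}
A matched pair $(u,v)$ satisfies
\[
|Y_u-Y_v|\le4\eps\quad\text{and}\quad\#\{w:|Y_w-Y_u|\le4\eps\}\le\alpha M.
\]
At most $\alpha M^2$ ordered pairs have both properties. For $j\notin J\cup K$,
the $b$ pairs of $j$ are uniform and independent, and they are independent of
$(Y_w)_w$. We may assume $64\alpha<1$. Then $j$ wins a block with probability
at most $2^b\alpha^{b/2}$. It is selected with probability at most
$2^R(4\alpha)^{bR/4}\le(64\alpha)^{bR/4}$.

\subsubsection*{Step 2: Relevant inputs}
Fix $i\in J\setminus K$ and $k\in[b]$, and write $(u,v)=(u_{ik},v_{ik})$. Call
this pair \emph{clean} if no other pair of an input in $J\setminus K$ contains
$u$ or $v$. It fails to be clean with probability at most
$4b|J\setminus K|/M\le1/32$.

Condition on all the pairs and suppose that $(u,v)$ is clean. Then $Y_u=Y_v$ is
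the value of $f$ at $X^0$ with coordinate $i$ replaced by $X_i^k$. For
$w\notin\{u,v\}$, the value $Y_w$ does not involve $X_i^k$. Let $\pi_w$ be the
probability that $|Y_u-Y_w|\le8\eps$, given everything except $X_i^k$. With
conditional probability $\pi_w^2$, two independent draws of $X_i^k$ both give
values within $8\eps$ of $Y_w$, hence within $16\eps$ of each other. So
\eqref{e:model} gives $\E\pi_w^2\le1/Q$, and
\[
\E\,\#\{w:|Y_w-Y_u|\le8\eps\}\le2+MQ^{-1/2}=\alpha M/32.
\]
This count exceeds $\alpha M$ with probability at most $1/32$. If it does not,
the pair is matched.

Each pair of $i$ thus fails with probability at most $1/16$. By Markov's
inequality, $i$ loses a block with probability at most $1/8$. It is missed with
probability at most $2^R8^{-R/2}=2^{-R/2}$. \qed

\subsection{Proof of Theorem~\ref{t:upper}}\label{a:multi}

Let $H_0=6144^8$.

\subsubsection*{Step 1: Bounded $H$}
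If $H\le H_0$, classical group screening suffices. Assign the inputs
independently and uniformly to $8s$ groups. Evaluate the model at $X$ and at the
$8s$ points obtained by redrawing one group. Flag an input if redrawing its
group changes the observed value by more than $2\eps$.

An irrelevant input is flagged only if its group meets $J$, which has
probability at most $1/8$. A relevant input is flagged if it is the only
relevant one in its group and $f$ changes by more than $16\eps$, which has
probability at least $7/16$. Repeat $\lceil64\log p\rceil$ times, in one stage,
and select the inputs flagged in at least a quarter of the repetitions. By
Hoeffding's inequality, each input is misclassified with probability at most
$p^{-2}$. The cost is $\mathcal O(s\log p)=\mathcal O(s\gamma)$.

\subsubsection*{Step 2: The schedule}
Suppose that $H>H_0$. Put $a_1=\lceil L_r(s)\rceil$ and $a_{k+1}=4^{a_k}$. Put
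$s_1=s$ and $s_k=s/a_k^2$ for $k\ge2$. For each $k$ with $s_k\ge1$, run a stage
of PPF with
\[
R_k=12a_k,\qquad b_k=\Big\lceil\frac{32(k+1)\gamma}{R_k}\Big\rceil,\qquad
M_k=\big\lceil\max(128s_kb_k,\,H^{1/4})\big\rceil .
\]
Return all the selected inputs. Since $a_{r+1}\ge\max(s,16)$, we have
$s_{r+1}<1$, so there are at most $r$ stages.

\subsubsection*{Step 3: Error probability}
Suppose that at most $s_k$ relevant inputs are missing before stage $k$. By
Proposition~\ref{p:stage}, the expected number missing afterwards is at most
$s\,a_{k+1}^{-3}$. This number exceeds $s_{k+1}$ with probability at most
$1/a_{k+1}$.

Next, $64\alpha\le6144H^{-1/4}\le H^{-1/8}$. So the stage selects some
irrelevant input with probability at most $pH^{-b_kR_k/32}\le p^{-k}$. The total
error probability is at most
\[
\sum_{k\ge1}\big(a_{k+1}^{-1}+p^{-k}\big)\le\frac18+\frac17<\frac13.
\]

\subsubsection*{Step 4: Cost}
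We have
\[
M_kR_k\le128s_k\big(32(k+1)\gamma+R_k\big)+2R_kH^{1/4}.
\]
The growth of $a_k$ gives $\sum_k(k+1)s_k\le Cs$ and
$\sum_ks_kR_k\le CsL_r(s)$. Every stage that is run has $a_k\le3\sqrt s$, so
$\sum_kR_k\le C\sqrt s$. Finally $\log H\le4H^{1/4}$, so
\[
\sqrt s\,H^{1/4}\le\frac{4\sqrt{sH}}{\log H}\le4s\gamma .
\]
The total cost is at most $Cs(\gamma+L_r(s))$. \qed

\subsection{The sharp constant in Theorem~\ref{t:opt}}\label{a:const}

Fix $\delta>0$, and put $n=\lceil(1+\delta)s\log p/\log\log p\rceil$ and
$m=\lfloor(n/\log n)^{1/s}\rfloor$. Since $s=o(\log\log p)$, we have
$m\to\infty$ and $s\log m\sim\log\log p$.

Draw $m$ independent uniform levels for each input. In each of $n$ points, give
each input one of its levels, independently and uniformly. Select the inputs
that are constant on every class of points with equal outputs.

As $Q=\infty$, the law of $f(X)$ given all coordinates but $i$ is almost surely
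atomless for $i\in J$. Hence, almost surely, two outputs are equal exactly when
the points agree on $J$. All relevant inputs are therefore selected, and there
are at most $m^s\le n/\log n$ classes. A given irrelevant input is selected with
probability at most $m^{-(n-m^s)}=p^{-1-\delta+o(1)}$. A union bound concludes.
\qed

\section{Lemmas for the lower bounds}\label{a:lower}

\subsection{Reduction to patterns}\label{a:red}

\begin{lem}\label{l:red}
Suppose that an $r$-stage procedure with $n$ exact evaluations returns $J$ with
probability at least $2/3$ for every polynomial in $\mathcal F_0(p,s,\infty)$.
Then some $r$-stage pattern procedure with $n$ queries does so for every $J$
with $|J|\le s$.
\end{lem}

\begin{proof}
Fix $J$. The \emph{ideal oracle} answers a query $x$ with a fresh standard
Gaussian variable if $x$ is not $\sim_J$-equivalent to an earlier query.
Otherwise it repeats the earlier answer. A pattern procedure can simulate this
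oracle with its own seed. It remains to show that the given procedure succeeds
against it with probability at least $2/3$.

By Weierstrass' theorem, there is a polynomial map
$\varphi_\ell:[0,1]\to\R^{2^\ell}$ uniformly within Euclidean distance $1/\ell$
of $t\mapsto(\cos t,\sin t)^{\otimes\ell}$. With $G$ a standard Gaussian vector,
set
\[
f_\ell(x)=\Big\langle G,\ \bigotimes_{i\in J}\varphi_\ell(x_i)\Big\rangle .
\]
As $\ell\to\infty$, we have $\E f_\ell(x)f_\ell(y)\to\mathbf 1\{x\sim_Jy\}$ for
all $x,y$. In particular, for large $\ell$ the polynomial $f_\ell$ almost surely
depends on every input in $J$. The procedure then succeeds on $f_\ell$ with
probability at least $2/3$.

Reveal the answers one at a time. Fix a seed and a history of ideal answers, and
let $x$ be the next query. If $x$ is equivalent to an earlier query, both
oracles repeat the answer. Otherwise, the conditional law of $f_\ell(x)$ is
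given by the usual Gaussian formula, because every answer is a linear form in
$G$ determined by the past. The covariance matrix of $f_\ell$ on the
inequivalent points queried so far, including $x$, tends to the identity. So
this conditional law tends to $\mathcal N(0,1)$ in total variation.

Couple the answers successively. The total variation distance between the two
transcripts is at most the sum of the one-step distances, averaged under the
ideal law. This tends to $0$ by dominated convergence.
\end{proof}

\subsection{Hidden inputs}\label{a:hide}

In group testing, one bounds the probability that an item is hidden by a product
over the tests that contain it \cite{MT,CGHL}. Here $n$ points provide
$\binom n2$ comparisons, and that product is far too small. We first reduce to a
sparse design, and then hide each input piece by piece.

We use two standard facts on independent Bernoulli variables \cite{BLM}.
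Increasing events are positively correlated (Harris). If flipping one variable
changes a function by at most $h$, then its variance is at most $h^2$ times the
sum of the means of the variables (Efron--Stein).

\begin{lem}[Every design hides many inputs]\label{l:hide}
There is a universal constant $D_0$ with the following property. Let $V$ be a
set of at most $n$ points, let $P\subset[p]$, and put $\sigma=\theta|P|$. Let $T$
be the union of five independent $\theta$-random subsets of $P$. Let $D\ge D_0$,
$1/D\le\eta\le1$ and $q=e^{-18D\log^2D}$. Assume that
\[
n\le\eta\sigma D,\qquad\theta D\le1,\qquad\sigma\ge q^{-3}.
\]
Then $|P\cap\cl_V(T)|\ge q|P|/32$ with probability at least $1-66\eta$.
\end{lem}

\begin{proof}
Write $T=T_1\cup\dots\cup T_5$, and call $\mu(E)=\theta|E|$ the \emph{mass} of
$E\subset P$. The \emph{cells} of a set of inputs are the equivalence classes it
induces on $V$. Shrinking some $T_k$ or enlarging $V$ can only shrink
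$\cl_V(T)$, and we do both freely. Each step is conditional on the previous
ones.

\medskip\noindent\textbf{Step 1: Small supports.}
For $U\subset P$, let $\Phi(U)\in[0,n]$ be the sum of the square roots of the
sizes of the cells of $U$. Split a cell of size $k$ into parts, the largest
having size $k-a$. We claim that $\Phi$ increases by at least
$\frac25\sqrt a$. If $a\le k/2$, the increase is at least
$\sqrt{k-a}+\sqrt a-\sqrt k\ge\sqrt a/2$. Otherwise all parts are smaller than
$k/2$, and the increase is at least $(\sqrt2-1)\sqrt k$.

Let $U_t$ be a $t\theta$-random subset of $P$. Since $\Phi$ is increasing,
\[
\frac{d}{dt}\E\Phi(U_t)
=\theta\sum_{j\in P}\E\big[\Phi(U_t\cup\{j\})-\Phi(U_t\setminus\{j\})\big]
\ge\theta\sum_{j\in P}\E\big[\Phi(U_t\cup\{j\})-\Phi(U_t)\big].
\]
For some $t\in[0,1]$ this derivative is at most $n$. Thin $T_1$ so that it has
the law of $U_t$.

For $x\in V$, let $o(x)$ be the point whose $j$th coordinate is a most frequent
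value of that coordinate in the $T_1$-cell of $x$. We make one choice per cell.
Add these points to $V$, which now has at most $2n$ points. Each added point
joins the cell that defined it. Put
\[
A_j=\{x\in V:x_j\ne o(x)_j\}.
\]
The claim and the subadditivity of the square root give
$\theta\sum_{j\in P}\E\sqrt{|A_j|}\le5n/2$. So the inputs with $|A_j|>D^2$ have
expected mass at most $5n/(2D)\le5\eta\sigma/2$. With probability at least
$1-5\eta$, the set $P_1=\{j\in P:|A_j|\le D^2\}$ has mass at least $\sigma/2$.

\medskip\noindent\textbf{Step 2: Recentering.}
Intersect $T_2$ and $T_3$ with $P_1$. Let
$\rho(x,y)=\mu\{j\in P_1:x_j\ne y_j\}$, so that
$\P(x\sim_{T_k}y)\le e^{-\rho(x,y)}$ for $k=2,3$.

Choose a center in each cell of $T_1\cup T_2\cup T_3$, and denote by $z(x)$ the
center of the cell of $x$. We take $z(x)=o(x)$ whenever $o(x)$ lies in that
cell. Put
\[
B_j=\{x\in V:x_j\ne z(x)_j\},\qquad
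\lambda_x=\rho(x,z(x))=\mu\{j\in P_1:x\in B_j\}.
\]
If no $i\in T_2\cup T_3$ has $x\in A_i$, then $z(x)=o(x)\sim_{T_2}x$. If some
$i\in T_2$ has $x\in A_i$, take the first one. Then $z(x)$ is one of the at most
$D^2$ points of $A_i$, a set determined by $T_2$, and $z(x)\sim_{T_3}x$. The
same holds with $T_2$ and $T_3$ exchanged. Therefore
\[
\P(\lambda_x>u)\le(2D^2+1)e^{-u}\qquad(u\ge0).
\]
For large $D$, this gives $\E\lambda_x\le3\log D$ and
$\E[\lambda_x\mathbf 1\{\lambda_x>D\}]\le1/(2D)$.

Set $w=D\log D$. Discard from $P_1$ every $j$ such that $|B_j|>w$, or such that
$B_j$ contains a point with $\lambda_x>D$. As
$\theta\sum_{j\in P_1}|B_j|=\sum_x\lambda_x$, the expected discarded mass is at
most $6n/D+n/D\le7\eta\sigma$. With probability at least $1-28\eta$, the
remaining set $P_2$ has mass at least $\sigma/4$. By construction,
\begin{equation}\label{e:sparse}
|B_j|\le w\quad(j\in P_2),\qquad
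\nu_x:=\mu\{j\in P_2:x\in B_j\}\le D\quad(x\in V).
\end{equation}

\medskip\noindent\textbf{Step 3: A graph of bounded degree.}
Intersect $T_4$ with $P_2$ and generate it in two steps. First draw a
$D\theta$-random subset $W$ of $P_2$. Then keep each element of $W$ with
probability $1/D$. For now, reveal only $W$.

Call $x$ \emph{good} if the number of $i\in W$ with $x\in B_i$ lies between $1$
and $D^4$. This number is binomial with mean $D\nu_x$, so
\[
\nu_x\,\P(x\text{ is not good})\le\nu_xe^{-D\nu_x}+\nu_x^2D^{-3}\le2/D.
\]
Let $P_3$ be the set of $j\in P_2$ such that all points of $B_j$ are good. The
expected mass of $P_2\setminus P_3$ is at most $4n/D\le4\eta\sigma$. Hence
$\mu(P_3)\ge\sigma/8$ with probability at least $1-32\eta$.

Join two good points by an edge if they lie in a common $B_i$ with $i\in W$.
This graph has degree at most $D^4w\le D^6$.

\medskip\noindent\textbf{Step 4: Pieces.}
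For $j\in P_3$, consider a connected component $Z$ of the graph induced on
$B_j$, together with the partition of $Z$ by the values of coordinate $j$. We
call this pair a \emph{piece} of $j$, of size $|Z|$.

A connected set of size $k$ is the range of a walk of length at most $2k$, and
it has at most $k^k$ partitions. Since $k\le w\le D^2$, there are at most
$2nD^{14k}$ possible pieces of size $k$.

Call a piece of size $k$ \emph{rare} if the inputs of $P_3$ that have it carry
mass less than $D^{-16k}$. The inputs with a rare piece have total mass at most
\[
2n\sum_{k\ge1}D^{-2k}\le4\sigma/D\le\sigma/16.
\]
So the set $P_4$ of inputs in $P_3$ with no rare piece has mass at least
$\sigma/16$.

\medskip\noindent\textbf{Step 5: Hiding one input.}
For a good point $x$, let $i(x)$ be the first $i\in W$ with $x\in B_i$. For
$j\in P_4$, let $E_j$ be the event that:
\begin{itemize}
\item[(i)] $i(x)\in T_4$ for every $x\in B_j$;
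\item[(ii)] every piece of $j$ is a piece of some input in $T_5\cap P_3$.
\end{itemize}

We show that $j\in\cl_V(T)$ on $E_j$. Let $x\sim_Ty$. Then $z(x)=z(y)$, so for
every $i\in T$ we have $x\in B_i$ if and only if $y\in B_i$. If neither point
lies in $B_j$, then $x_j=y_j$. Otherwise, say $x\in B_j$. Let $Z\ni x$ be its
component, and let $i\in T_5\cap P_3$ have the corresponding piece.

Since $x\in B_i$, we have $y\in B_i$, so $y$ is good. By (i), $y\in B_{i(x)}$,
so $y$ is equal or adjacent to $x$. As $Z$ is also a component of $B_i$, it
contains $y$. Coordinates $i$ and $j$ induce the same partition of $Z$, and
$x_i=y_i$. Hence $x_j=y_j$.

Event (i) has probability at least $D^{-w}$. A given piece of $j$ of size $k$
occurs in $T_5\cap P_3$ with probability at least
$1-\exp(-D^{-16k})\ge D^{-17k}$. By Harris' inequality, (ii) has probability at
least $D^{-17w}$. The two events are independent, so
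$\P(E_j)\ge D^{-18w}=q$.

\medskip\noindent\textbf{Step 6: Concentration.}
Let $\Sigma=\mu\{j\in P_4:E_j\text{ holds}\}$, so that $\E\Sigma\ge q\sigma/16$.
It is a function of the indicators of $i\in T_4$, for $i$ of the form $i(x)$,
and of $i\in T_5$, for $i\in P_3$. The means of these indicators sum to at most
$2n/D+\sigma\le3\sigma$.

An indicator attached to $i$ affects $E_j$ only if $B_i$ meets $B_j$. By
\eqref{e:sparse}, flipping it changes $\Sigma$ by at most $wD\le D^3$. The
inequalities of Efron--Stein and Chebyshev give
\[
\P(\Sigma<q\sigma/32)\le\frac{3072\,D^6}{q^2\sigma}\le3072\,D^6q\le\frac1D\le\eta
\]
for large $D$. The failure probabilities add up to $(5+28+32+1)\eta=66\eta$.
\end{proof}

\end{document}
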